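\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{asp}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}_\alpha}
\newcommand{\B}{\overline{\mathcal{B}}}
\newcommand{\Sph}{\mathcal{S}^{N-1}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the complexity bound for\\ depth-first directional search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-first directional search (DFDS) is a random search method for global optimization whose expected cost was bounded by Zhang and Xing. We give a short, self-contained proof of their theorem. Its one analytic step is the first moment of a Gaussian vector over a circular cone, which is an elementary integral. No surface area formula, Gamma function, recursion in the dimension, parity distinction or passage to a limit is needed. The resulting bounds are explicit in every dimension, and they improve the stated orders by the ratio of the diameter of the feasible set to the step size.
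\end{abstract}

\section{Introduction}

This paper concerns the global optimization problem
\begin{equation}\label{problem}
\begin{array}{rl}
\min & f(x)\\
\text{s.t.} & x\in\X,
\end{array}
\end{equation}
in which $\X\subset\mathbb{R}^N$, $N\ge2$, is a compact convex set of diameter $D_0$, and $f$ is continuous but need not be convex.

The depth-first directional search (DFDS) of Zhang and Xing \cite{ZX} attacks \eqref{problem} by walking along random rays in equal steps. The step size $R$ is chosen according to the target accuracy $\epsilon$. Their main result \cite[Theorem 3]{ZX} is that an $\epsilon$-optimal point is found after
\begin{equation}\label{order}
O\Big(Q^N\,\frac{D_0}{R}\,\frac{\sqrt N}{\epsilon}\Big),
\qquad\text{where}\quad Q=\frac{2(D_0+R)}{\sqrt3\,R},
\end{equation}
function evaluations in expectation. They observe that a direction makes progress whenever it lies within a certain angle $\alpha$ of the direction to a minimizer. Most of their proof then concerns the probability $p_{N,\alpha}$ of this spherical cap. They compute it by a recursion for each parity of $N$, bound the odd case by a Taylor remainder, deduce the even case from the odd one, and take limits with the Wallis formula.

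Related arguments occur for other random methods. Cartis, Massart and Otemissov \cite[Theorem 4.3]{CMO} use the cone over a ball of near-minimizers, together with conic integral geometry, to analyze search in random subspaces. Greenstein and Hallak \cite[Proposition F.4]{GH} combine a cap probability with sufficient decrease to bound the expected number of nonstationary iterates of a random direction method.

The estimate that suits DFDS, $p_{N,\alpha}\ge\sin^{N-1}\alpha/\sqrt{2\pi N}$, is known. The shortest earlier proofs we know are those of Aldaz and P\'erez L\'azaro \cite[Lemma 2.1]{AP} and of B\"urgisser and Cucker \cite[Lemma 2.2]{BC}. Both estimate the surface area of the cap, express a ratio of areas of spheres through the Gamma function, and then bound a quotient of Gamma values. For the last step, \cite{AP} uses log-convexity, while \cite{BC} relates the quotient to $E\|g\|$ for a standard Gaussian vector $g$ and uses $E\|g\|\le\sqrt N$.

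Our proof skips these three steps. We integrate the axial coordinate of $g$ over the cone spanned by the cap, in Cartesian coordinates, and compare that coordinate with $\|g\|$. Two displayed formulas give the estimate. The rest of the proof consists of rounding one number to a multiple of $R$ and summing one inequality over the trials.

The cap, its angle and the sufficient decrease argument are due to \cite{ZX}. Weighting by the axial coordinate is the Gaussian counterpart of the factor $\cos\theta$ inserted in the cap integral in \cite{AP}. The inequality $E\|g\|\le\sqrt N$ plays the same role as in \cite{BC}, and the final summation is the usual argument for Wald's identity \cite{Wald}. What we contribute is the shorter route through these ideas. It invokes none of the cited results.

Section 2 fixes the setting. Section 3 recalls the algorithm, proves the complexity theorem and compares it with the statement in \cite{ZX}. Section 4 concludes.

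\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\Sph$ for the unit sphere of $\mathbb{R}^N$, and $\B(x,r)$ for the closed ball with center $x$ and radius $r$. Fix a tolerance $\epsilon>0$ and a global minimizer $x^*$ of \eqref{problem}, and let $f^*=f(x^*)$.

\begin{definition}
A point $x$ is \emph{$\epsilon$-optimal} if $f(x)\le f^*+\epsilon$. For $R>0$, the \emph{extended set} and the \emph{target set} are
\[
\X_R=\X+\B(0,R),\qquad
\X_R^*=\{x\in\X_R \mid f(x)\le f^*+2\epsilon/3\}.
\]
\end{definition}

The set $\X_R$ is compact and convex, contains $\B(x^*,R)$, and has diameter at most $D_0+2R$. As in \cite{ZX}, testing membership in $\X_R$ is regarded as free, and the step size $R$ (written $R_\epsilon$ there) satisfies the following condition.

\begin{asp}\label{asp}
The function $f$ is defined and continuous on $\X_R$. If $x,y\in\X_R$, $\|x-y\|\le R$ and $x$ is $\epsilon$-optimal, then $f(y)\le f(x)+\epsilon/3$.
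\end{asp}

We use two basic properties of a standard Gaussian vector $g$ in $\mathbb{R}^N$. Since its density is radial, $g/\|g\|$ is uniform on $\Sph$ and independent of $\|g\|$. Also, $E\|g\|\le(E\|g\|^2)^{1/2}=\sqrt N$.

\section{Depth-First Directional Search}

The algorithm of \cite{ZX} takes a starting point $x_0\in\X$ and a cutoff $M$, and begins with $k=0$.

\begin{quote}
\textbf{Algorithm (DFDS).}

\textbf{Step 1.} Draw $d$ uniformly from $\Sph$, independently of the past.

\textbf{Step 2.} Evaluate $f$ at $x_k+Rd,\ x_k+2Rd,\dots$ for as long as these points lie in $\X_R$. As soon as one has value at most $f(x_k)-\epsilon/3$, call it $x_{k+1}$ and increase $k$; the direction $d$ then \emph{succeeds}. If there is no such point, $d$ \emph{fails}.

\textbf{Step 3.} If $M$ consecutive directions have failed, stop and output a point of $\X\cap\B(x_k,R)$. Otherwise return to Step 1.
\end{quote}

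The complexity theorem concerns the time needed to reach $\X_R^*$. We therefore let the search run without a cutoff, $M=\infty$, as the proof in \cite{ZX} implicitly does when it treats the waiting times as geometric. Finite $M$ is discussed in Remark \ref{rem cutoff}. Put
\[
k_{\max}=\Big\lfloor\frac{f(x_0)-f^*}{\epsilon/3}\Big\rfloor .
\]

\begin{lemma}\label{lem count}
If $x_k\notin\X_R^*$, then $k<k_{\max}$. If $x_k\in\X_R^*$, then every point of the nonempty set $\X\cap\B(x_k,R)$ is $\epsilon$-optimal.
\end{lemma}

\begin{proof}
In the first case $f^*+2\epsilon/3<f(x_k)\le f(x_0)-k\epsilon/3$, so $k+2\le k_{\max}$. The second claim is immediate from Assumption \ref{asp}.
\end{proof}

In \cite{ZX} the symbol $\alpha$ denotes the angle $\arcsin\frac{\sqrt3R}{2\|x_k-x^*\|}$. This angle changes with $x_k$, so a statement about the whole run must use a common lower bound for its values. We allow any such bound.

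\begin{definition}
A constant $\alpha\in(0,\pi/2)$ is \emph{admissible} if, almost surely, every iterate $x_k\notin\X_R^*$ satisfies
\begin{equation}\label{adm}
\|x_k-x^*\|\sin\alpha\le\tfrac{\sqrt3}{2}R .
\end{equation}
The circular cone of half-angle $\alpha$ is
\[
\C=\{(t,y)\in\mathbb{R}\times\mathbb{R}^{N-1}\mid t\ge\|y\|\cot\alpha\},
\]
and $p_{N,\alpha}$ is the probability that a uniform point of $\Sph$ lies in $\C$.
\end{definition}

Since $\|x_k-x^*\|\le D_0+R$, the angle $\arcsin(1/Q)$ is always admissible, with $Q>1$ as in \eqref{order}.

\begin{lemma}\label{lem step}
At a point $x_k\notin\X_R^*$ satisfying \eqref{adm}, a uniform direction succeeds with probability at least $p_{N,\alpha}$.
\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $x^*-x_k=(L,0)$ with $L>0$. We show that every unit vector $d=(t,y)\in\C$ succeeds. Such a vector has $t\ge0$ and $\|y\|\le\sin\alpha$. Let $r\ge0$ be a multiple of $R$ nearest to $Lt$. Then
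\[
\|x_k+rd-x^*\|^2=(r-Lt)^2+L^2\|y\|^2\le\tfrac14R^2+\tfrac34R^2=R^2 .
\]
Hence $x_k+rd\in\X_R$, and Assumption \ref{asp} gives $f(x_k+rd)\le f^*+\epsilon/3<f(x_k)-\epsilon/3$. In particular $r\ne0$. As $\X_R$ is convex, Step 2 succeeds at this point or earlier.
\end{proof}

The next lemma replaces all the cap computations of \cite{ZX}.

\begin{lemma}\label{lem cap}
For $0<\alpha<\pi/2$, we have $p_{N,\alpha}\ge\sin^{N-1}\alpha\big/\sqrt{2\pi N}$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector, with first coordinate $g_1$. Since $\int_a^\infty te^{-t^2/2}\,dt=e^{-a^2/2}$ and $1+\cot^2\alpha=1/\sin^2\alpha$, integrating first in $t$ gives
\[
E\big[g_1\one_{\{g\in\C\}}\big]
=(2\pi)^{-N/2}\int_{\mathbb{R}^{N-1}}e^{-\|y\|^2/(2\sin^2\alpha)}\,dy
=\frac{\sin^{N-1}\alpha}{\sqrt{2\pi}} .
\]
The event $\{g\in\C\}$ depends only on $g/\|g\|$, so it has probability $p_{N,\alpha}$ and is independent of $\|g\|$. Therefore
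\[
E\big[g_1\one_{\{g\in\C\}}\big]\le E\big[\|g\|\one_{\{g\in\C\}}\big]
=p_{N,\alpha}\,E\|g\|\le p_{N,\alpha}\sqrt N .\qedhere
\]
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $M_\epsilon$ and $F_\epsilon$ be the numbers of directions and of function evaluations that DFDS uses until an iterate first lies in $\X_R^*$. Under Assumption \ref{asp}, the following hold for every $N\ge2$.
\begin{enumerate}
\item For every admissible $\alpha$,
\begin{equation}\label{directions}
E[M_\epsilon]\le\frac{\sqrt{2\pi N}}{\sin^{N-1}\alpha}\,k_{\max}.
\end{equation}
In particular, $E[M_\epsilon]\le\sqrt{2\pi N}\,Q^{N-1}k_{\max}$.
\item The first iterate in $\X_R^*$ yields an $\epsilon$-optimal point of $\X$, and
\[
E[F_\epsilon]\le1+\sqrt{6\pi N}\,Q^{N}k_{\max}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem count}, at most $k_{\max}$ directions succeed from points outside $\X_R^*$. The first $n-1$ directions determine both the event $\{M_\epsilon\ge n\}$ and the point at which the $n$th direction is drawn. So Lemma \ref{lem step} gives
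\[
k_{\max}\ge\sum_{n\ge1}P(M_\epsilon\ge n,\ \text{direction $n$ succeeds})
\ge p_{N,\alpha}\sum_{n\ge1}P(M_\epsilon\ge n)=p_{N,\alpha}\,E[M_\epsilon].
\]
Lemma \ref{lem cap} turns this into \eqref{directions}, and $\sin\alpha=1/Q$ gives the particular case.

Each direction costs at most $(D_0+2R)/R\le\sqrt3\,Q$ evaluations. Counting $f(x_0)$ as well, we get $F_\epsilon\le1+\sqrt3\,QM_\epsilon$. The second statement now follows from the first and from Lemma \ref{lem count}.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem \ref{main} contains every assertion of \cite[Theorem 3]{ZX}. That theorem bounds two ratios, in the limit $N\to\infty$, by $\sqrt{2\pi}\,k_{\max}/\cos\alpha$. They are
\[
\frac{E[M_\epsilon]\sin^N\alpha}{\sqrt N}\quad(N\text{ even}),
\qquad
\frac{E[M_\epsilon]\sin^{N-1}\alpha}{\sqrt N}\quad(N\text{ odd}).
\]
By \eqref{directions}, both are at most $\sqrt{2\pi}\,k_{\max}$ for every $N$. It also states the order $O(Q^N\sqrt N/\epsilon)$ for directions and the order \eqref{order} for evaluations, with $f(x_0)-f^*$ absorbed in the constants. If $x_0\in\X_R^*$, no search is needed. Otherwise $k_{\max}\ge1$, and Theorem \ref{main} gives $O(Q^{N-1}\sqrt N/\epsilon)$ and $O(Q^N\sqrt N/\epsilon)$. These are smaller by the factors $Q$ and $D_0/R$. The latter exceeds $1$ because $D_0\ge\|x_0-x^*\|>R$ by Assumption \ref{asp}.
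\end{remark}

\begin{remark}[A finite cutoff]\label{rem cutoff}
A run with finite $M$ terminates, because $f$ is bounded on $\X_R$. It is an initial segment of the run with $M=\infty$, so Theorem \ref{main} bounds its expected cost until it reaches $\X_R^*$ or stops. For each $k<k_{\max}$, Lemma \ref{lem step} shows that it stops at $x_k\notin\X_R^*$ with probability at most $(1-p_{N,\alpha})^M$. By Lemma \ref{lem count}, its output is therefore $\epsilon$-optimal with probability at least
\[
1-k_{\max}(1-p_{N,\alpha})^M .
\]
This tends to $1$ as $M\to\infty$, which is the convergence in probability asserted in \cite{ZX}.

In \cite[Theorem 2]{ZX} this bound is stated without the factor $k_{\max}$, but the factor cannot simply be dropped. For an integer $n\ge3$, take $N=2$, $\X=\B(0,3n)$, $f(x)=\min\{\|x\|,2n\}$, $\epsilon=3$, $R=1$ and $\|x_0\|=2n$. Step 2 accepts the first sufficient decrease, so each success lowers $\|x_k\|$ by less than $2$. An $\epsilon$-optimal output requires $\|x_k\|\le4$, and hence at least $n-2$ successes. Every direction with $d^Tx_k\ge0$ fails, so such an output has probability at most $(1-2^{-M})^{n-2}$. For fixed $M$ this is exponentially small in $n$. On the other hand, the angles in \cite{ZX} satisfy $\sin\alpha\ge1/Q$, so that
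\[
1-(1-p_{2,\alpha})^M\ge p_{2,\alpha}=\frac{\alpha}{\pi}\ge\frac{\sqrt3}{2\pi(6n+1)} .
\]
The complexity theorem does not depend on this point.
\end{remark}

\section{Conclusions}

The complexity of DFDS follows from three facts. At most $k_{\max}$ successes are needed, every direction in a circular cone around the minimizer succeeds, and the Gaussian first moment of that cone along its axis is $\sin^{N-1}\alpha/\sqrt{2\pi}$. Using this moment in place of the area of the cap proves the theorem of Zhang and Xing in all dimensions at once, with explicit constants and with the factor $D_0/R$ removed from \eqref{order}.

\end{document}
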